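# The Price of Matching Through a Template in Observational Studies with Multi-valued Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much is lost when each of $G$ treatment groups is paired with a random template instead of being matched optimally to the other groups. We measure the loss by the ratio of expected squared covariate distances within matched sets, which we call the price of the template. Worst-case arguments bound the price by two. We obtain three sharper results for large samples. First, with two continuous covariates, we find the limiting price of any smooth distortion of the template. It equals one if and only if the template is representative up to location and scale. Second, with three or more continuous covariates, the price of a representative template stays bounded away from one. Third, with many independent covariates, we find the limiting price exactly, also for categorical covariates under exact fine balance. For normal covariates it is below $G^{1/(G-1)}$, this bound is sharp, and no other template does better. In this last regime the price tends to one as treatments are added.

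## 1 Introduction

### 1.1 Practical appeal of templates

Minimum distance matching is an assignment problem with two treatment groups, but it is NP-hard with three. Building on Silber et al. (2014), Bennett, Vielma and Zubizarreta (2018) avoid this difficulty by drawing a template from the target population and matching each group to it separately. The resulting samples are finely balanced with respect to the template, and hence to one another. Units that share a template partner form a matched set, and outcomes are compared within these sets.

Bennett et al. (2018) and Hochbaum et al. (2020) study the complexity of attaining balance. Our concern is the quality of the matched sets. Heterogeneity within sets affects both precision and sensitivity to hidden bias (Rosenbaum 2005). Yet the template method never looks at the distance between two units whose outcomes will be compared.

### 1.2 Three questions

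Matching everything to one reference sample is known as a hub heuristic in multidimensional assignment (Bandelt et al. 1994) and underlies linearized optimal transport (Wang et al. 2013). For squared distances, the closest result we know is by von Lindheim (2022). He shows that using a randomly chosen group as the reference gives an expected approximation factor of two, that this cannot be improved in general, and that the method is exact in one dimension. This worst-case analysis leaves three questions about samples from a population.

The first question is whether a template can be nearly optimal beyond one dimension. Two units are joined through a third, random unit, so one might expect their squared distance to double. The second is whether representativeness, which is imposed in order to target an estimand, also matters for distances. The third is what happens with many covariates and many treatments, where exact matching is least practical.

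### 1.3 Main ideas

With two covariates, the displacement from a template unit to its partner is, to leading order, a linear function of the difference between the two empirical distributions. The contribution of the template therefore cancels when two groups are compared.

The logarithmic scale of planar matching is due to Ajtai et al. (1984). The linearization was proposed by Caracciolo et al. (2014) and made rigorous by Ambrosio, Stra and Trevisan (2019). We use the resulting two-sample constants of Ambrosio, Goldman and Trevisan (2022). Our approximation of the displacements follows the idea of Ambrosio, Glaudo and Trevisan (2019) and Clozeau and Mattesini (2023), who approximate a single optimal map or plan. We need a unit-by-unit version for a template with a different distribution, which we prove directly.

With three or more covariates, we exhibit local configurations that the template matches badly. The difficulty is that an optimal pairing is global, so distant units could disturb them. We place $m^P$ such configurations close together, where $P$ is the number of covariates, and show by linear programming duality that only $O(m^2)$ are disturbed.

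With many covariates, both the optimal matching and the template matching are governed by information constraints. For two samples, the relevant quantity is familiar from source coding and information-constrained transport (Saldi et al. 2015; Bai et al. 2023); see also Talagrand (1992) for two-sample matching in high dimension. For $G$ samples, we attain the information bound by rounding a fractional matching with a theorem of Kahn (1996).

### 1.4 Outline

Section 2 defines the price of the template. Section 3 treats a fixed number of covariates, and Section 4 treats many covariates. Section 5 concludes. The longer proofs are in the Supplementary Materials.

## 2 Matched sets built through a template

### 2.1 Notation

There are $G\ge2$ treatment samples, each with $T$ units. Sample $g$ has covariate vectors $Y_1^g,\dots,Y_T^g$, and the template has vectors $\mathbf X=(X_1,\dots,X_T)$. Unless stated otherwise, all these vectors are independent draws from a nondegenerate target population $\mu$ with finite second moments. This idealizes samples that have already been made representative. Section 4 also covers samples that are exactly finely balanced.

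A matching divides the $GT$ treatment units into $T$ sets, each with one unit from every sample. Its *heterogeneity* is the average over its sets of
$$Q(y_1,\dots,y_G)=\binom G2^{-1}\sum_{g<h}|y_g-y_h|^2 .$$
A fixed Mahalanobis distance is covered by a linear change of coordinates. Let $H^{\rm opt}$ be the smallest heterogeneity of any matching.

Bennett et al. (2018) leave distances to a rematching stage. We take this stage to pair each sample with the template so as to minimize the total squared distance, with ties broken by one fixed rule. Let $Z_t^g$ be the partner of template unit $t$ in sample $g$, and let $H^{\rm tmp}$ be the heterogeneity of the sets $(Z_t^1,\dots,Z_t^G)$. The *price of the template* is
$$\Pi=E H^{\rm tmp}/E H^{\rm opt}.$$

### 2.2 A bound for every population

Let $w_T$ denote $EH^{\rm opt}$ when $G=2$. The next proposition is the counterpart, for an external template, of the bound of von Lindheim (2022).

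**Proposition 2.1.** *We have $w_T\le EH^{\rm opt}\le EH^{\rm tmp}\le 2w_T$. In particular, $1\le\Pi\le2$.*

*Proof.* A matching induces a pairing of every two samples, which gives the first inequality. The second is immediate. Given $\mathbf X$, the vectors $Z_t^1,\dots,Z_t^G$ are independent and identically distributed (i.i.d.), so
$$EH^{\rm tmp}=\frac1T\sum_tE|Z_t^1-Z_t^2|^2=\frac2T\sum_t E\,|Z_t^1-E(Z_t^1\mid\mathbf X)|^2. \tag{1}$$
Replacing the conditional mean by $X_t$ cannot decrease this expression, and turns it into $2w_T$. ∎

Note that (1) does not depend on $G$.

## 3 The price with a fixed number of covariates

Call $\mu$ *regular* if it is supported on a closed parallelepiped $\Omega\subset\mathbb R^P$, on which it has a strictly positive Lipschitz density $f$. When $P=1$, every pairing sorts its samples and $\Pi=1$. Section 3.1 shows that this optimality survives asymptotically when $P=2$. Section 3.2 shows that it goes no further.

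### 3.1 Two covariates

To examine representativeness, we allow the template to be $\nabla\psi(X_1),\dots,\nabla\psi(X_T)$, where $\psi$ is smooth and its Hessian $A(x)$ is positive definite on $\Omega$. By Brenier's theorem, any template population with finite second moments is the image of $\mu$ under the gradient of a convex function, so this is a regularity assumption. The representative template has $\psi(x)=|x|^2/2$. We prove the following theorem in Appendix A.

**Theorem 3.1.** *Let $P=2$ and let $\mu$ be regular. As $T\to\infty$, uniformly in $G\ge 2$,*
$$EH^{\rm opt}\sim\frac{|\Omega|\log T}{2\pi T},\qquad \Pi\longrightarrow\frac1{|\Omega|}\int_\Omega\frac{\operatorname{tr}A(x)}{2\sqrt{\det A(x)}}\,dx .$$
*The limit equals one if and only if $\nabla\psi(x)=ax+b$ on $\Omega$ for a scalar $a>0$ and a vector $b$.*

Thus $G$ assignment problems with a representative template solve the $G$-way problem to first order. They even pair every two treatment groups, to first order, as well as if the other groups did not exist.

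The integrand is the ratio of the arithmetic to the geometric mean of the two local stretching factors. For example, stretching one covariate of the template by a factor $a$ gives the price $(1+a)/(2\sqrt a)$, which can be arbitrarily large.

### 3.2 Three or more covariates

We return to the representative template. The next theorem is proved in Appendix B.

**Theorem 3.2.** *Let $P\ge3$ and $G\ge2$ be fixed, and let $\mu$ be regular. Then $\liminf_{T\to\infty}\Pi>1$.*

The proof shows that a fixed fraction of the expected heterogeneity can be removed by disjoint exchanges of two units. Together, Theorems 3.1 and 3.2 show that, for a regular population, a random representative template is asymptotically optimal if and only if $P\le2$.

## 4 The price with many covariates

### 4.1 Limits of the two heterogeneities

Let $\mu=\nu^{\otimes P}$, where $\nu$ is either standard normal or finitely supported in a Euclidean space. The second case includes categorical covariates coded by indicators. We fix $G$ and let $P,T\to\infty$ with
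$$(\log T)/P\to R,\qquad 0<R<\operatorname{Ent}(\nu). \tag{2}$$
Here $\operatorname{Ent}(\nu)$ is the Shannon entropy, taken to be infinite in the normal case.

In the finite case we also consider the *finely balanced model*. Given the template, the $G$ samples are drawn independently from $\mu^{\otimes T}$ conditioned on having the template's count in every category of every covariate. The $G+1$ samples are then i.i.d. given these counts, so Proposition 2.1 and (1) still hold.

Write $\mathrm{KL}$ for Kullback–Leibler divergence, and define
$$h_G(r)=\min\Big\{E_\pi Q:\ \pi\text{ has }G\text{ marginals equal to }\nu,\ \ \mathrm{KL}(\pi\,\|\,\nu^{\otimes G})\le (G-1)r\Big\}.$$
This convex program involves a single covariate. We prove the following theorem in Appendix C.

**Theorem 4.1.** *Under (2), the minimizer for $h_2(R)$ is unique. If $(X,Y)$ has this distribution, then*
$$EH^{\rm opt}/P\to h_G(R),\qquad EH^{\rm tmp}/P\to 2E\,|Y-E(Y\mid X)|^2 .$$
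*In the finite case, both limits also hold in the finely balanced model.*

### 4.2 Normal and binary covariates

**Corollary 4.2.** *For normal covariates, let $\kappa\in(0,1)$ solve*
$$(1-\kappa)^{G-1}\{1+(G-1)\kappa\}=e^{-2(G-1)R}. \tag{3}$$
*Then*
$$\Pi\to\{1+(G-1)\kappa\}^{1/(G-1)}<G^{1/(G-1)},$$
*and the limit approaches this bound as $R\to\infty$. No template chosen independently of the treatment samples has a smaller limiting price.*

*Proof.* Averaging $\pi$ over permutations of its coordinates preserves $E_\pi Q$ and does not increase the divergence. An exchangeable $\pi$ with correlation $\kappa$ has $E_\pi Q=2(1-\kappa)$. The determinant of its covariance matrix is the left side of (3), which decreases on $[0,1]$. Its divergence is at least $-\frac12$ times the logarithm of this determinant, with equality exactly for the multivariate normal. Hence $h_G(R)=2(1-\kappa)$ with $\kappa$ as in (3).

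For two samples, the minimizer is bivariate normal with squared correlation $1-e^{-2R}$. Thus $EH^{\rm tmp}/P\to2e^{-2R}$, and (3) gives the stated ratio. Also $\kappa\to1$ as $R\to\infty$. The last assertion follows from inequality (C.2) in Appendix C. ∎

Since $\kappa$ is the correlation within optimal matched sets, the price is the $(G-1)$th root of their design effect. Table 1 evaluates the limit.

**Table 1.** Limiting price for normal covariates. The first row uses the values $T=1000$ and $P=14$ of Bennett et al. (2018) to set $R$. It is not an estimate for their data.

| $G$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $R=(\log 1000)/14$ | 1.79 | 1.59 | 1.41 | 1.25 | 1.04 |
| Supremum over $R$ | 2.00 | 1.73 | 1.50 | 1.29 | 1.05 |

The price also tends to one for binary covariates under fine balance.

**Corollary 4.3.** *For fair binary covariates and fixed $R\in(0,\log2)$, the limiting price is $1+O(G^{-1}\log G)$ as $G\to\infty$, with or without exact fine balance.*

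*Proof.* Code the categories as $\pm1$. A sign with mean $m$ has divergence $\varphi(m^2)$ from a fair sign, where $\varphi(s)=\sum_{k\ge1}s^k/\{2k(2k-1)\}$. Hence $EH^{\rm tmp}/P\to2(1-s_0)$, where $\varphi(s_0)=R$ and $s_0<1$.

Let $\bar Y$ be the mean of $G$ signs. Under $\nu^{\otimes G}$, each of its $G+1$ values $m$ has probability at most $e^{-G\varphi(m^2)}$. The variational inequality for divergence and Jensen's inequality therefore give, for every feasible $\pi$,
$$G\varphi(E_\pi\bar Y^2)\le(G-1)R+\log(G+1).$$
Since $\varphi'\ge1/2$ and $Q\ge2(1-\bar Y^2)$, we get $h_G(R)\ge2(1-s_0)-4\log(G+1)/G$. ∎

## 5 Summary and remarks

We have measured what is lost by replacing one intractable matching problem with $G$ pairings to a template. With two covariates nothing is lost to first order, provided that the template is representative up to location and scale. With three or more, a fixed fraction is lost. With many normal or fair binary covariates, that fraction tends to zero as the number of treatments grows.

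These results are asymptotic and concern samples of equal size. Theorem 3.1 gives no rate of convergence, and Theorem 3.2 does not identify the size of the gap. Section 4 assumes independent covariates and takes the limit in $P$ and $T$ before the limit in $G$.

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984), "On optimal matchings," *Combinatorica*, 4, 259–264.

Ambrosio, L., Glaudo, F., and Trevisan, D. (2019), "On the optimal map in the 2-dimensional random matching problem," arXiv:1903.12153.

Ambrosio, L., Goldman, M., and Trevisan, D. (2022), "On the quadratic random matching problem in two-dimensional domains," *Electronic Journal of Probability*, 27; arXiv:2110.14372.

Ambrosio, L., Stra, F., and Trevisan, D. (2019), "A PDE approach to a 2-dimensional matching problem," *Probability Theory and Related Fields*, 173, 433–477.

Bai, Y., Wu, X., and Özgür, A. (2023), "Information constrained optimal transport: from Talagrand, to Marton, to Cover," *IEEE Transactions on Information Theory*, 69.

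Bandelt, H.-J., Crama, Y., and Spieksma, F. (1994), "Approximation algorithms for multi-dimensional assignment problems with decomposable costs," *Discrete Applied Mathematics*, 49, 25–50.

Bennett, M., Vielma, J. P., and Zubizarreta, J. R. (2018), "Building representative matched samples with multi-valued treatments in large observational studies," arXiv:1810.06707.

Caracciolo, S., Lucibello, C., Parisi, G., and Sicuro, G. (2014), "Scaling hypothesis for the Euclidean bipartite matching problem," *Physical Review E*, 90, 012118.

Clozeau, N., and Mattesini, F. (2023), "Annealed quantitative estimates for the quadratic 2D-discrete random matching problem," arXiv:2303.00353.

Goldman, M., and Trevisan, D. (2021), "Convergence of asymptotic costs for random Euclidean matching problems," *Probability and Mathematical Physics*, 2; arXiv:2009.04128.

Hochbaum, D. S., Levin, A., and Rao, X. (2020), "Algorithms and complexity for variants of covariates fine balance," arXiv:2009.08172.

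Kahn, J. (1996), "A linear programming perspective on the Frankl–Rödl–Pippenger theorem," *Random Structures and Algorithms*, 8, 149–157.

Rosenbaum, P. R. (2005), "Heterogeneity and causality," *The American Statistician*, 59, 147–152.

Saldi, N., Linder, T., and Yüksel, S. (2015), "Randomized quantization and source coding with constrained output distribution," *IEEE Transactions on Information Theory*, 61.

Silber, J. H., et al. (2014), "Template matching for auditing hospital cost and quality," *Health Services Research*, 49.

Talagrand, M. (1992), "Matching random samples in many dimensions," *Annals of Applied Probability*, 2, 846–856.

von Lindheim, J. (2022), "Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters," arXiv:2202.00954.

Wang, W., Slepčev, D., Basu, S., Ozolek, J., and Rohde, G. (2013), "A linear optimal transportation framework for quantifying and visualizing variations in sets of images," *International Journal of Computer Vision*, 101, 254–269.

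# Supplementary Materials

Throughout, $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line.

## Appendix A: Proof of Theorem 3.1

Let $W_2$ denote the quadratic Wasserstein distance, and put $\lambda_T=(\log T)/(4\pi T)$. We use three facts from Ambrosio, Goldman and Trevisan (2022). They hold for every regular planar population, with $\hat\mu$ the empirical distribution of $T$ draws.

- **(F1)** $EW_2^2(\mu,\hat\mu)\sim|\Omega|\lambda_T$ (their Theorem 1.1).
- **(F2)** $w_T\sim2|\Omega|\lambda_T$ (their Theorem 1.2).
- **(F3)** If $\tilde\mu$ has density $\tilde f$ on $\Omega$, then $W_2^2(\mu,\tilde\mu)\le C\|\tilde f-f\|_{L^2}^2$ (their Lemma 2.2 and the Poincaré inequality).

Write $|v|_M^2=v^\top Mv$, and define
$$S=\int_\Omega\sqrt{\det A},\qquad D(x,y)=2\{\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)\}.$$
The difference $|\nabla\psi(x)-y|^2-D(x,y)$ is a function of $x$ plus a function of $y$. So the pairing of sample $g$ with the template minimizes $\bar D=T^{-1}\sum_tD(X_t,Z_t^g)$. Since $\Omega$ is convex and compact,
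$$c|y-x|^2\le D(x,y)\le C|y-x|^2,\qquad D(x,y)=|y-x|^2_{A(x)}+O(|y-x|^3). \tag{A.1}$$

**Lemma A.1.** $E\bar D\le\{2S+o(1)\}\lambda_T$.

*Proof.* Divide $\Omega$ into finitely many parallelograms $\Omega_j$ of diameter at most $h$, and let $A_j$ be the value of $A$ at a point of $\Omega_j$. For a sample with empirical distribution $\hat\mu$, put $\tilde\mu=\sum_j\hat\mu(\Omega_j)\,\mu(\cdot\mid\Omega_j)$.

Draw $U\sim\mu$ independently of the sample. Given the sample, move $U$ to $U_1\sim\tilde\mu$ by an optimal coupling. By (F3), $E|U_1-U|^2=O_h(1/T)$. Next move $U_1$, within its cell $\Omega_J$, to $U_2\sim\hat\mu$ by a coupling that is optimal for $|\cdot|^2_{A_J}$. Condition on the cell counts and apply (F1) on each $A_j^{1/2}\Omega_j$. This gives
$$E|U_2-U_1|^2_{A_J}\le\Big\{\sum_j|\Omega_j|\sqrt{\det A_j}+o(1)\Big\}\lambda_T=\{S+O(h)+o(1)\}\lambda_T .$$

Repeat the construction from the same $U$, with an independent sample and independent randomization, to obtain $U_1'$ and $U_2'$. Put $\Delta=|U_1-U|+|U_1'-U|$. On $\{\Delta>h\}$, all distances among the five points are at most $3\Delta$, so this event contributes $O_h(1/T)$ to each cost. On its complement, all five points are within $3h$ of one another. There, replacing $A_J$ by $A(U)$, or $|U_2-U_2'|^2_{A(U)}$ by $D(U_2,U_2')$, changes a cost by a factor $1+O(h)$.

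Given $U$, the vectors $U_2-U$ and $U_2'-U$ are i.i.d., so $E|U_2-U_2'|_{A(U)}^2\le2E|U_2-U|_{A(U)}^2$. Minkowski's inequality now yields
$$ED(U_2,U_2')\le\{2S+O(h)+o(1)\}\lambda_T .$$
Given the two samples, $(U_2,U_2')$ is a coupling of their empirical distributions. The assignment polytope is integral, so $E\bar D\le ED(U_2,U_2')$. Let $T\to\infty$ and then $h\to0$. ∎

We next construct the approximate displacements. Fix $\gamma\in(0,1)$, let $\varepsilon^2=T^{-\gamma}$, and define
$$K(x,y)=-\frac{\sqrt{\det A(y)}}{4\pi f(y)}\log\big(\varepsilon^2+|x-y|^2_{A(y)}\big),\qquad \phi^g(x)=\frac1T\sum_s\{K(x,Y_s^g)-K(x,X_s)\}.$$

**Lemma A.2.** *Let $M$ be a Lipschitz field of positive definite matrices on $\Omega$.*

1. *$E\,T^{-1}\sum_t\{\phi^g(Y_t^g)-\phi^g(X_t)\}=2\gamma S\lambda_T+O(1/T)$.*
2. *For $\phi=\phi^g$, and also for $\phi=\phi^1-\phi^2$,*
$$E|\nabla\phi(X_1)|^2_{M(X_1)}=\gamma\lambda_T\int_\Omega\sqrt{\det A}\,\operatorname{tr}(AM)+O(1/T).$$
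3. *For fixed $\eta\in(0,1)$, the event $\sup_\Omega(|\nabla\phi^g|+\|\nabla^2\phi^g\|)>\eta$ has probability $O(T^{-k})$ for every $k$.*

*Proof.* The expectation in part 1 equals
$$\frac2T\Big\{\int K(x,x)\,d\mu(x)-\iint K\,d\mu\,d\mu\Big\}.$$
The first integral is $\gamma S(\log T)/(4\pi)$. The second is bounded, because a logarithmic singularity is integrable.

For part 2, note that
$$\nabla_xK(x,y)=-\frac{\sqrt{\det A(y)}}{2\pi f(y)}\;\frac{A(y)(x-y)}{\varepsilon^2+|x-y|_{A(y)}^2}.$$
This vanishes at $x=y$ and is $O(|x-y|^{-1})$. Given $X_1$, the vector $T\nabla\phi(X_1)$ is therefore a signed sum of $2T-1$ or $2T$ i.i.d. terms. Their means are bounded and cancel, except for at most one. Hence the expectation in part 2 is $\{2/T+O(T^{-2})\}\{\mathcal J+O(1)\}$, where
$$\mathcal J=\iint|\nabla_xK(x,y)|_{M(x)}^2\,f(x)f(y)\,dx\,dy .$$

Replacing $M(x)f(x)$ by $M(y)f(y)$ changes $\mathcal J$ by $O(\iint|x-y|^{-1})=O(1)$. After the substitution $w=A(y)^{1/2}(x-y)$, the integrand in $y$ becomes
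$$\frac{\sqrt{\det A}}{4\pi^2}\int\frac{w^\top A^{1/2}MA^{1/2}w}{(\varepsilon^2+|w|^2)^2}\,dw ,$$
with $A$ and $M$ evaluated at $y$. The region of integration lies between centered discs of radii $c\operatorname{dist}(y,\partial\Omega)$ and $C$. Over a disc of radius $r$, the integral is $\frac\pi2\operatorname{tr}(AM)\log(1+r^2/\varepsilon^2)+O(1)$. Since $\log\operatorname{dist}(y,\partial\Omega)$ is integrable,
$$\mathcal J=\frac{\gamma\log T}{8\pi}\int_\Omega\sqrt{\det A}\,\operatorname{tr}(AM)+O(1),$$
which proves part 2.

For part 3, the first and second $x$-derivatives of $K$ are $O\{(\varepsilon^2+|x-y|^2)^{-1}\}$. Their suprema, and their second moments in $y$, are thus $O(\varepsilon^{-2})$. At a fixed $x$, Bernstein's inequality bounds the probability that $|\nabla\phi^g|+\|\nabla^2\phi^g\|>\eta/2$ by $C\exp(-c\eta^2T^{1-\gamma})$. The third derivatives are $O(\varepsilon^{-3})$, so a union bound over a grid of polynomial size completes the proof. ∎

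*Proof of Theorem 3.1.* Put $u^g=A^{-1}\nabla\phi^g$. Fix a small $\eta$, and suppose that the event in Lemma A.2(3) does not occur. We claim that, for $x,x+v\in\Omega$,
$$c|v-u^g(x)|^2\le(1+C\sqrt\eta)D(x,x+v)-2\{\phi^g(x+v)-\phi^g(x)\}+|u^g(x)|^2_{A(x)}, \tag{A.2}$$
with constants that depend only on $\psi$ and $\Omega$.

Indeed, the expression in braces is at most $\nabla\phi^g(x)\cdot v+\eta|v|^2/2$. If $|v|\le\sqrt\eta$, then (A.1) shows that the right side of (A.2) is at least $|v-u^g(x)|_{A(x)}^2$. If $|v|>\sqrt\eta$, then $|\nabla\phi^g(x)\cdot v|\le\sqrt\eta\,|v|^2$ and $|u^g(x)|\le|v|$. In this case the right side is at least $D(x,x+v)$, while $|v-u^g(x)|\le2|v|$. This proves the claim.

Apply (A.2) with $x=X_t$ and $v=Z_t^g-X_t$, average over $t$, and take expectations. The exceptional event is negligible, because every term is bounded by a power of $T$. The $Z_t^g$ are a permutation of the $Y_t^g$. Lemma A.1 and Lemma A.2 with $M=A^{-1}$ therefore bound the right side by
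$$\{2S(1+C\sqrt\eta)-4\gamma S+2\gamma S+o(1)\}\lambda_T .$$
Letting $\eta\to0$, we obtain, with $C$ independent of $\gamma$,
$$\limsup_{T\to\infty}\frac1{T\lambda_T}\sum_tE|Z_t^g-X_t-u^g(X_t)|^2\le C(1-\gamma). \tag{A.3}$$

Thus $Z_t^1-Z_t^2$ equals $(u^1-u^2)(X_t)$ up to two errors controlled by (A.3). In two dimensions $\operatorname{tr}A^{-1}=\operatorname{tr}A/\det A$, so Lemma A.2(2) with $M=A^{-2}$ gives
$$E|(u^1-u^2)(X_t)|^2\sim\gamma\lambda_T\int_\Omega\frac{\operatorname{tr}A}{\sqrt{\det A}} .$$
Use Minkowski's inequality and let $\gamma\to1$. It follows that $EH^{\rm tmp}\sim\lambda_T\int_\Omega\operatorname{tr}A/\sqrt{\det A}$.

For the representative template, this is $2|\Omega|\lambda_T$. Proposition 2.1 and (F2) then place $EH^{\rm opt}$ between two asymptotically equal quantities that do not depend on $G$. This proves both limits.

The limiting price is one exactly when $A(x)=a(x)I$ throughout $\Omega$. In that case $\partial_2a=\partial_2\partial_1^2\psi=\partial_1(\partial_1\partial_2\psi)=0$, and likewise $\partial_1a=0$. So $a$ is constant. ∎

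## Appendix B: Proof of Theorem 3.2

For the uniform distribution on a cube with $P\ge3$, we have $w_T\le CT^{-2/P}$ (Goldman and Trevisan 2021). A regular population is a Lipschitz image of this distribution, by the successive conditional quantile transformation followed by an affine map. So the same bound holds for $\mu$.

Multiply all covariates by $T^{1/P}$. The support $\Omega_T$ now has volume of order $T$, the density is of order $1/T$, and $EH^{\rm opt}\le C$ by Proposition 2.1. It suffices to show that $E(H^{\rm tmp}-H^{\rm opt})\ge c$ for large $T$.

Let $B(z,r)$ be the ball with center $z$ and radius $r$, and let $e_1,\dots,e_P$ be the coordinate vectors. Given $b,N>0$, put $\Lambda=(b+2)\sqrt P$ and $L=2(\Lambda+b)$. Say that an optimal pairing of two point sets *shields* $z$ if

1. each of the $2P$ balls $B(z\pm\Lambda e_j,b)$ contains both members of some pair, and
2. $B(z,L^2+1)$ contains at most $N$ of the points.

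**Lemma B.1.** *Suppose that an optimal pairing shields $z$. Add to both sets equally many new points in $B(z,1)$, which can be paired among themselves at total cost at most one. In any optimal pairing of the enlarged sets, the number of old–new pairs plus the total cost of the new–new pairs is at most $\Gamma=1+N(2L^2+1)$.*

*Proof.* Take $z=0$, and let $(x_i,y_i)$ be the old pairs. By duality there are potentials with $\alpha_i+\beta_j\le|x_i-y_j|^2$ and equality when $i=j$. Fix one pair in each of the $2P$ balls, and call these the shielding pairs. Their members are within distance $L$ of one another.

Shift the potentials so that $\alpha_s=0$ for one shielding pair $s$. Then $\beta_s\ge0$. For any shielding pair $t$, the dual constraints give $\alpha_t,\beta_t\le L^2$. Since $\alpha_t+\beta_t\ge0$, also $\alpha_t,\beta_t\ge-L^2$.

Consider an old point $x_i$ with $|x_i|=r$. Some signed coordinate of $x_i$ is at least $r/\sqrt P$. The shielding pair $t$ in that direction has $x_i\cdot y_t\ge(b+2)r-br=2r$. Therefore
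$$\alpha_i\le|x_i-y_t|^2-\beta_t\le r^2-4r+2L^2 .$$
Give the new points potential zero, and define the reduced cost of a pair as its cost minus its two potentials. Pairing $x_i$ with a new point costs at least $r^2-2r$, so its reduced cost is at least $2r-2L^2$. The same holds for the points $y_i$.

Thus every old–new pair has reduced cost at least one, except for at most $N$ pairs whose reduced cost is at least $-2L^2$. Old–old pairs have nonnegative reduced cost. The sum of all reduced costs is the new optimal value minus the old one, which is at most one. The lemma follows. ∎

**Lemma B.2.** *There are $b,N,p_0>0$, depending only on $\mu$ and $G$, with the following property for all large $T$. Draw a template and $G$ samples of size $T'\in[T/2,T]$ from the rescaled population, and draw $z$ uniformly from $\Omega_T$. With probability at least $p_0$, the ball $B(z,1)$ lies in $\Omega_T$ and contains no sampled point, and all $G$ pairings with the template shield $z$.*

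*Proof.* The ball is empty with probability at least $(1-C/T)^{(G+1)T}$, which exceeds some $2p_0>0$. Any ball of fixed radius about $z$ lies in $\Omega_T$ with probability $1-o(1)$.

Let $r<b$. A given ball $B(z\pm\Lambda e_j,r)$ contains no template point with probability at most $e^{-cr^P}+o(1)$. Each pairing has expected total cost at most $CT$, so the expected number of its pairs longer than $b-r$ is at most $CT/(b-r)^2$. Averaging over $z$, the probability that this ball contains the template member of such a pair is at most $Cr^P/(b-r)^2$. Outside these events, condition 1 holds. By Markov's inequality, condition 2 fails with probability at most $C(L^2+1)^P/N$.

Choose $r$, then $b$, then $N$ so that all these failure probabilities sum to less than $p_0$ for large $T$. ∎

*Proof of Theorem 3.2.* Take $b$ and $N$ from Lemma B.2, and the corresponding $\Gamma$ from Lemma B.1. Since $P\ge3$, there is an integer $m$ with
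$$m^P>8GP\Gamma m^2. \tag{B.1}$$
Put $s=1/(m\sqrt P)$, and fix $\delta>0$ with $12\delta\le s$ and $72m^P\delta^2\le1$. Regard the template as sample $0$, and set
$$u_0=e_1,\qquad u_1=e_1+2e_2,\qquad u_g=e_1-2e_2\quad(g\ge2).$$
Center at $z$ a cubic grid of $m^P$ *sites* with spacing $s$. For sample $g$, mark the $k=2m^P$ disjoint balls of radius $\delta/10$ about the points $a\pm\delta u_g$, where $a$ ranges over the sites. These balls lie in $B(z,1)$ and within $3\delta$ of their sites.

Let $F_z$ be the following event. Every sample has exactly one point in each of its marked balls and no other point in $B(z,1)$. Moreover, once these points are removed, all $G$ optimal pairings with the template shield $z$.

*An improving exchange.* On $F_z$, pairing the marked points of two samples within sites costs at most $2m^P(6\delta)^2\le1$. So Lemma B.1 applies. A pair joining different sites costs at least $s^2/4=1/(4Pm^2)$. In each pairing, at most $8P\Gamma m^2$ sites therefore have a point paired outside the site. By (B.1), some site is paired internally in all $G$ pairings.

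At that site, the difference between the $+$ and $-$ points of sample $g$ is $d_g=2\delta(u_g+\xi_g)$, with $|\xi_g|\le1/10$. We have $u_0\cdot u_g=1$ for $g\ge1$, and $u_1\cdot u_g=-3$ for $g\ge2$. Hence
$$d_0\cdot d_g>0\quad(g\ge1),\qquad d_1\cdot d_g\le-8\delta^2\quad(g\ge2).$$
By the first inequality, the template puts all the $+$ points in one matched set and all the $-$ points in another. Exchanging the two units of sample $1$ changes the sum of $Q$ over the sets by
$$2\binom G2^{-1}\sum_{g\ge2}d_1\cdot d_g\le-32\delta^2/G .$$

*The number of exchanges.* In each sample, there are at least $(T/2)^k$ ways to assign indices to the marked balls. Different assignments give disjoint parts of $F_z$. If $B(z,1)\subset\Omega_T$, each marked ball has probability at least $c/T$. The remaining points are independent samples of size $T-k$. By Lemma B.2, the set $\mathcal F=\{z\in\Omega_T:F_z\text{ occurs}\}$ thus has expected volume at least $cT$.

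A maximal subset of $\mathcal F$ with mutual distances greater than two has at least $|\mathcal F|/|B(0,2)|$ elements. The corresponding exchanges involve different template units, and hence different matched sets. Making all of them gives $E(H^{\rm tmp}-H^{\rm opt})\ge c$. ∎

## Appendix C: Proof of Theorem 4.1

The function $h_G$ is finite, convex and nonincreasing on $[0,\infty)$, so it is continuous at $R$. We use the following result.

**Theorem (Kahn 1996).** *For every $G$ and $\epsilon>0$ there is $\alpha>0$ with the following property. Suppose that the edges of a $G$-uniform hypergraph have nonnegative weights $w(e)$. Suppose also that the edges through any vertex have total weight at most one, and those through any two distinct vertices have total weight at most $\alpha$. Then there are at least $(1-\epsilon)\sum_ew(e)$ pairwise disjoint edges.*

**Lemma C.1.** *For independent samples, $EH^{\rm opt}/P\to h_G(R)$.*

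*Proof.* *Lower bound.* Choose a set of an optimal matching uniformly at random. Each of its members has law $\mu$. There are $T^G$ possible sets, each with law $\mu^{\otimes G}$, and each is chosen with conditional probability at most $1/T$. So the chosen set has density at most $T^{G-1}$ with respect to $\mu^{\otimes G}$, and divergence at most $(G-1)\log T$.

Divergence from a product measure is superadditive over coordinates, and it is convex. The average of the $P$ single-covariate laws therefore has divergence at most $(G-1)(\log T)/P$. Hence $EH^{\rm opt}/P\ge h_G\{(\log T)/P\}$.

*Upper bound.* Fix $0<R'<R$ and $\epsilon>0$. By symmetrization, there is an exchangeable minimizer $\pi$ for $h_G(R')$. Let $k_j$ be the divergence of its $j$-variate marginal from $\nu^{\otimes j}$. Then $k_1=0$, and $k_{j+1}-k_j$ is the mutual information between one coordinate and $j$ others, which is nondecreasing in $j$. Since $k_G\le(G-1)R'$, it follows that $k_j\le(j-1)R'$ for every $j$.

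Let $p$ be the density of $\pi^{\otimes P}$ with respect to $\mu^{\otimes G}$. For $S\subseteq\{1,\dots,G\}$, let $p_S$ be the corresponding marginal density, so that $p_S=1$ when $|S|=1$. Put $\eta=e^{-P(R-R')/2}$. Call a tuple *good* if
$$Q\le P\{h_G(R')+\epsilon\}\qquad\text{and}\qquad p_S\le\eta\,T^{|S|-1}\ \text{ whenever }|S|\ge2 .$$
By the law of large numbers, the probability $\theta$ of a good tuple under $\pi^{\otimes P}$ tends to one.

Give each possible matched set $e$ the weight $w(e)=T^{1-G}p(e)\mathbf 1\{e\text{ is good}\}$. The total weight has mean $\theta T$, and the weight $W(v)$ through a unit $v$ has mean $\theta$.

Condition on the covariates of a good $e$. The sets that share with $e$ exactly its units in $S$ have expected total weight at most $T^{1-|S|}p_S(e)$. This bound is one if $|S|=1$ and at most $\eta$ if $|S|\ge2$. Let $V(e)$ be the total weight of the sets that share at least two units with $e$, including $e$ itself. We obtain $EW(v)^2\le\theta(1+2^G\eta)$, and so
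$$E\{W(v)-1\}^2\le1-\theta+2^G\eta\to0,\qquad E\sum_ew(e)V(e)\le2^G\eta T .$$

Delete the sets with $V(e)>\sqrt\eta$. This removes expected weight at most $2^G\sqrt\eta\,T$. Divide each remaining weight by $\max\{1,\max_{v\in e}W(v)\}$. This removes weight at most $\sum_v\{W(v)-1\}_+$, whose mean is $o(T)$. The new weights satisfy the hypotheses of Kahn's theorem with $\alpha=\sqrt\eta\to0$. So there is a family of disjoint good sets whose expected size is $T-o(T)$.

Match the remaining units arbitrarily. We have $Q\le2\sum_g|y_g|^2$ and $E|Y_1^1|^4=O(P^2)$. By the Cauchy–Schwarz inequality, these units contribute $o(P)$ to the expected heterogeneity. Thus $\limsup EH^{\rm opt}/P\le h_G(R')+\epsilon$. Let $R'\to R$ and $\epsilon\to0$. ∎

*Proof of Theorem 4.1.* We first treat independent samples, for which only the assertions about $h_2$ and $H^{\rm tmp}$ remain. Write $I(\cdot\,;\cdot)$ for mutual information.

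Choose a template index $\tau$ and a covariate $J$ uniformly and independently. Put $U=(\mathbf X,\tau)$ and $Z=Z^1_\tau$. Then $Z\sim\mu$. Given $U$, the vector $Z$ is one of $T$ draws from $\mu$, so its conditional density with respect to $\mu$ is at most $T$. Hence $I(U;Z)\le\log T$.

Let $X'$ and $Y'$ be the $J$th covariates of $X_\tau$ and $Z$, and put $U'=(U,J)$. The covariates of $Z$ are independent, and $Y'$ is independent of $J$. Together with (1), this gives
$$I(U';Y')\le\frac{I(U;Z)}P\le\frac{\log T}P,\qquad \frac{EH^{\rm tmp}}P=2E|Y'-E(Y'\mid U')|^2. \tag{C.1}$$
Also $X',Y'\sim\nu$, and $E|X'-Y'|^2=w_T/P\to h_2(R)$ by Lemma C.1.

*Normal covariates.* The normal distribution maximizes entropy for a given variance, so $E|Y'-E(Y'\mid U')|^2\ge e^{-2I(U';Y')}$. Therefore
$$EH^{\rm tmp}\ge2P\,T^{-2/P}. \tag{C.2}$$
This argument applies to every template that is independent of the treatment samples.

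The calculation of $h_G$ in Corollary 4.2 does not use the present theorem. It shows that the unique minimizer for $h_2(R)$ is bivariate normal with correlation $\rho=(1-e^{-2R})^{1/2}$. Hence $EX'Y'\to\rho$. Since $X'$ is a function of $U'$, (C.1) gives $EH^{\rm tmp}/P\le2E(Y'-\rho X')^2\to2e^{-2R}$. This matches (C.2) and is the stated limit.

*Finitely supported covariates.* The convex function $h_2$ is positive below $\operatorname{Ent}(\nu)$ and zero at $\operatorname{Ent}(\nu)$. It is therefore strictly decreasing on that interval, and every minimizer for $h_2(R)$ has divergence exactly $R$. By strict convexity of divergence, the minimizer is unique.

By (C.1), every limit point of the law of $(X',Y')$ is feasible for $h_2(R)$. Its cost is $h_2(R)$. So this law converges to that of $(X,Y)$, and $I(X';Y')\to R$. Consequently
$$I(U';Y'\mid X')=I(U';Y')-I(X';Y')\to0 .$$
Pinsker's inequality gives $E|E(Y'\mid U')-E(Y'\mid X')|^2\to0$, and (C.1) yields the stated limit.

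*The finely balanced model.* Let $\mathbf N$ be the vector of category counts of the template, and let $n$ be the number of its possible values. Then $\log n=O(P\log T)=O(\log^2T)$. With probability at least $1-1/T$, the value taken by $\mathbf N$ has probability at least $1/(nT)$. Hence, for every event $\mathcal E$,
$$\Pr\nolimits_{\rm balanced}(\mathcal E)\le(nT)^G\Pr\nolimits_{\rm independent}(\mathcal E)+1/T .$$
The bounded variable $H^{\rm opt}/P$ changes by $O(1/T)$ when one unit is changed. By McDiarmid's inequality, any fixed deviation from its mean has probability at most $2e^{-cT}$ for independent samples. So Lemma C.1 also holds in the balanced model, as does the limit of the pairing cost between the template and sample $1$.

Each sample still has marginal law $\mu^{\otimes T}$, so $Z\sim\mu$. Given $U$, every unit of sample $1$ has the law of $Z$ given $\mathbf N$. The density argument above gives $I(U;Z\mid\mathbf N)\le\log T$. Since the units of sample $1$ are marginally independent,
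$$I(\mathbf N;Z)=I(\mathbf N;Y^1_1)\le(\log n)/T .$$
Thus $I(U;Z)\le\log T+o(1)$, and the argument for finitely supported covariates applies unchanged. ∎
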